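# A short proof of the tau-clustering theorem for hierarchical Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** Górecki, Hofert and Holeňa proved that agglomerative clustering of the exact Kendall correlation matrix returns the structure of a binary hierarchical Archimedean copula, provided that the sufficient nesting condition holds and the forks are numbered by strictly decreasing Kendall's tau. This note gives a short, self-contained proof of their theorem. The tree is taken apart from the root, and each step of the clustering is seen to undo one split. The same idea covers ties and non-binary trees: under the nesting condition, the output agrees with the true structure once adjacent forks with equal tau are collapsed in both.

**Keywords:** hierarchical Archimedean copula, structure determination, agglomerative clustering, Kendall's tau

**MSC:** 62H99, 62H30

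## 1 Introduction

A hierarchical Archimedean copula (HAC) is built by composing Archimedean copulas (ACs) along a rooted tree [7]. In applications this tree, the *structure*, is unknown. Methods for finding it are proposed and compared in [11, 13, 14]. One of them, developed in [4, 6], clusters the variables agglomeratively, with Kendall's tau as the similarity.

Górecki, Hofert and Holeňa [5, Theorem 2] showed that this method is correct when it is given the exact Kendall correlation matrix of a binary HAC that satisfies the sufficient nesting condition and whose forks are numbered by strictly decreasing tau. Their proof follows the algorithm upwards from the leaves. It rests on four lemmas and on an induction that keeps track of the ancestors of all current clusters.

The closest results in cluster analysis go back to Johnson's correspondence between dendrograms and ultrametrics [8]. Single, complete and average linkage reproduce an ultrametric input; see Martínez-Pérez [9, Section 4] and Cohen-Addad et al. [1]. Dreveton et al. [2] characterize the update rules for which linkage followed by pruning recovers a possibly non-binary hierarchy. The observation that distances between two clusters of an ultrametric are constant, which is central below, belongs to this literature and is used in [9]. These results do not cover the arbitrary aggregation functions allowed in [5], and we use none of them.

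Our proof runs from the root downwards. Splitting a fork creates exactly one new pair of clusters, whose similarity is the tau of that fork. Every other pair inherits an older, smaller similarity. The algorithm therefore has no choice but to undo the split. The only outside result needed is the textbook formula for Kendall's tau of an AC.

Sections 2 and 3 describe the copulas and the algorithm, and Section 4 proves the theorem. Section 5 compares the proofs and treats ties, which were left open in [5]. Section 6 concludes.

## 2 Hierarchical Archimedean copulas

Let $\mathbb I=[0,1]$. A *generator* is a continuous non-increasing function $\psi:[0,\infty]\to\mathbb I$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is strictly decreasing where it is positive. Put $\psi^{-1}(s)=\inf\{x\mid\psi(x)=s\}$ and
$$C_\psi(u_1,\dots,u_k)=\psi\big(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_k)\big).$$

**Definition 1.** Let $(\mathcal V,\mathcal E)$ be a tree with leaves $1,\dots,d$ and *forks* $d+1,\dots,d+f$, rooted in $d+f$, in which every fork has at least two children. Let $\lambda$ assign a generator to each fork. For $\boldsymbol u\in\mathbb I^d$, give the leaf $a$ the value $u_a$, and give each fork $v$ the value of $C_{\lambda(v)}$ at the values of its children. If the value of the root is a copula as a function of $\boldsymbol u$, it is called a *$d$-HAC* and denoted by $C_{(\mathcal V,\mathcal E,\lambda)}$. It is *binary* if every fork has exactly two children, in which case $f=d-1$.

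We write $\wedge(v)$ for the set of children of $v$ and ${\downarrow}(v)$ for the set of leaves below $v$, with ${\downarrow}(a)=\{a\}$ for a leaf $a$.

For $m\ge2$, a function $h$ on $(0,\infty)$ is *$m$-monotone* if $(-1)^kh^{(k)}\ge0$ for $k=0,\dots,m-2$ and $(-1)^{m-2}h^{(m-2)}$ is non-increasing and convex. Such a function is itself non-increasing and convex. The *sufficient nesting condition* (s.n.c.) of [12], in the form used in [5], requires that

1. $\lambda(v)$ is $\#{\downarrow}(v)$-monotone for every fork $v$;
2. if a fork $w$ is a child of $v$, then $y=\lambda(v)^{-1}\circ\lambda(w)$ satisfies $y(0)=0$ and $y(\infty)=\infty$, and $y'$ is $\#{\downarrow}(w)$-monotone.

We need only that the generators are convex and that each such $y$ is differentiable and concave on $(0,\infty)$.

Kendall's tau of a bivariate copula $C$ is $\tau(C)=4\int_{\mathbb I^2}C\,dC-1$. The *Kendall correlation matrix* $(\tau_{ab})$ of a HAC collects the taus of its bivariate margins. For a fork $v$, let $t_v$ denote Kendall's tau of the bivariate $C_{\lambda(v)}$.

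If $\psi$ is a convex generator, then $\varphi=\psi^{-1}$ is convex and strictly decreasing, so $\varphi'$ exists and is negative almost everywhere on $(0,1)$. The formula of Genest and MacKay [3], stated for all convex generators in [10, Corollary 5.1.4], reads
$$\tau(C_\psi)=1+4\int_0^1\frac{\varphi(s)}{\varphi'(s)}\,ds. \tag{1}$$

The following fact is Lemma 1 of [5], where it is obtained through subadditivity and the concordance order. We read it off from (1). Comparing ACs through the ratio of their inverse generators is a classical device [10, Section 4.4].

**Lemma 1.** *If the s.n.c. holds and a fork $w$ is a child of $v$, then $t_v\le t_w$.*

*Proof.* Write $\varphi_v=\lambda(v)^{-1}$ and $\varphi_w=\lambda(w)^{-1}$. Then $\varphi_v=y\circ\varphi_w$ with $y$ as in the s.n.c. Since $y$ is concave and non-negative, its tangent at $x>0$ is non-negative at $0$, that is, $y(x)\ge xy'(x)$. As $\varphi_v'$ and $\varphi_w'$ are negative,
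$$\frac{\varphi_v}{\varphi_v'}=\frac{y(\varphi_w)}{y'(\varphi_w)\,\varphi_w'}\le\frac{\varphi_w}{\varphi_w'}\qquad\text{almost everywhere on }(0,1). \tag{2}$$
Now integrate and apply (1). □

## 3 Structure determination

An *aggregation function* is an exchangeable function $g$ of any finite number of arguments such that
$$g(x,\dots,x)=x. \tag{3}$$
Its arguments range over an interval containing the entries of the input matrix; in [5] this interval is $\mathbb I$. Algorithm 1 of [5] is as follows.

**Algorithm 1.**

*Input:* a Kendall correlation matrix $(\tau_{ab})$ and an aggregation function $g$.

Put $\mathcal I=\{1,\dots,d\}$, $\hat{\mathcal E}=\emptyset$ and $L(a)=\{a\}$ for $a=1,\dots,d$.

For $m=d+1,\dots,2d-1$:

1. choose distinct $i,j\in\mathcal I$ that maximize the *score* $g\big((\tau_{ab})_{a\in L(i),\,b\in L(j)}\big)$;
2. put $L(m)=L(i)\cup L(j)$ and add the edges $\{i,m\}$ and $\{j,m\}$ to $\hat{\mathcal E}$;
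3. replace $i$ and $j$ by $m$ in $\mathcal I$.

*Output:* the binary tree $(\{1,\dots,2d-1\},\hat{\mathcal E})$.

## 4 Justification of the clustering approach

We first identify the entries of the input. The fact is well known (see [4, Proposition 3] for binary trees), and its proof is immediate.

**Lemma 2.** *If the leaves $a$ and $b$ of a HAC lie below different children of a fork $v$, then $\tau_{ab}=t_v$.*

*Proof.* Set all arguments except $u_a$ and $u_b$ to $1$. Since $\psi^{-1}(1)=0$ and $\psi(\psi^{-1}(u))=u$, every $C_\psi$ ignores arguments equal to $1$ and returns a single remaining argument unchanged. Thus $u_a$ and $u_b$ pass unchanged up to $v$, where they give $C_{\lambda(v)}(u_a,u_b)$. This value passes unchanged to the root, so it is the $(a,b)$-margin. □

**Theorem 1** ([5, Theorem 2])**.** *Let $C_{(\mathcal V,\mathcal E,\lambda)}$ be a binary $d$-HAC that satisfies the s.n.c. and*
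$$t_{2d-1}<t_{2d-2}<\dots<t_{d+1}. \tag{4}$$
*Given its Kendall correlation matrix and any aggregation function $g$, Algorithm 1 returns $(\mathcal V,\mathcal E)$.*

*Proof.* By Lemma 1 and (4), every child has a smaller number than its parent. For $d\le m\le 2d-1$, let $\mathcal I_m$ be the set of nodes in $\{1,\dots,m\}$ that have no parent in $\{1,\dots,m\}$. Then $\mathcal I_{2d-1}$ consists of the root, $\mathcal I_d$ consists of the leaves, and $\mathcal I_{m-1}$ arises from $\mathcal I_m$ by replacing $m$ with its two children.

Call the submatrices $(\tau_{ab})_{a\in{\downarrow}(i),\,b\in{\downarrow}(j)}$, for distinct $i,j\in\mathcal I_m$, the *blocks* of $\mathcal I_m$. We claim that, for $m=2d-1,\dots,d+1$:

> $(*)$ All blocks of $\mathcal I_{m-1}$ are constant. The block of the two children of $m$ has the value $t_m$, and all other blocks have smaller values.

The statement about the children of $m$ is Lemma 2, and for $m=2d-1$ there is no other pair. For $m<2d-1$, any other block of $\mathcal I_{m-1}$ is part of a block of $\mathcal I_m$: if the pair contains a child of $m$, replace that child by $m$. By $(*)$ for $m+1$, the block is constant with value at most $t_{m+1}<t_m$. This proves $(*)$.

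By (3), the score of a constant block is its value. So if iteration $m$ starts with $\mathcal I=\mathcal I_{m-1}$ and $L={\downarrow}$ on $\mathcal I$, as the first iteration does, then by $(*)$ it must choose the two children of $m$. It adds the two edges from $m$ to its children and ends with $\mathcal I=\mathcal I_m$ and $L={\downarrow}$ on $\mathcal I$. Hence $\hat{\mathcal E}=\mathcal E$. □

## 5 Discussion

The proof of Theorem 1 is complete at this point. The saving comes from the direction of the induction. Going upwards, as in [5], one has to show that the remaining forks are exactly the youngest common ancestors of pairs of current clusters. One then has to show, by separate arguments, that the maximizing pair consists of siblings and that it is unique. Going downwards, the winning pair is known in advance, because it has just been created. The remaining work is the remark that part of a constant block is constant.

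A proof through the results in [1, 9] would need Lemmas 1 and 2 as well. It would also have to establish the ultrametric inequality, extend the recovery theorem to every $g$ satisfying (3), and match the numbering of the forks. In the proof above, $(*)$ replaces all of these steps.

Two questions are left open in [5, Section 5], both concerning equal values $t_v$. The first is whether collapsing the output gives the true non-binary structure when a parent and its child are tied. The second is whether ties between different branches are harmless. Both can be answered by splitting all forks with the same tau at once. The resulting partitions are the usual levels of a dendrogram [8, 9], and a related pruning result for other linkage rules is in [2].

Give each fork $v$ of the true tree the value $t_v$, and give each fork of the output the score with which it was created. To *collapse* either tree means to contract all edges that join two forks of equal value.

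Under the s.n.c., collapsing the true tree does not change the copula. Indeed, $t_v=t_w$ in Lemma 1 forces equality almost everywhere in (2), so $\log\varphi_v-\log\varphi_w$ is constant. The two generators then define the same AC, and ACs are associative.

**Proposition 1.** *Let $C_{(\mathcal V,\mathcal E,\lambda)}$ be a $d$-HAC, binary or not, that satisfies the s.n.c. Run Algorithm 1 on its Kendall correlation matrix, with any aggregation function and any way of breaking ties. Then the collapsed output equals the collapsed tree $(\mathcal V,\mathcal E)$, up to the numbering of the forks.*

*Proof.* Let $s_1<\dots<s_n$ be the distinct values of the $t_v$, and put $s_0=-\infty$. Delete all forks with $t_v\le s_q$; by Lemma 1, the ancestors of a deleted fork are deleted too. Let $P_q$ be the partition of $\{1,\dots,d\}$ into the leaf sets of the remaining subtrees. Then $P_0$ has one class, $P_q$ refines $P_{q-1}$, and $P_n$ consists of singletons.

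By Lemma 2, distinct leaves $a,b$ share a class of $P_q$ exactly when $\tau_{ab}>s_q$. So the block between two classes of $P_q$ inside one class of $P_{q-1}$ is constant with value $s_q$. Any other block of $P_q$ is part of a block of $P_{q-1}$. By induction on $q$, all blocks of $P_q$ are constant with value at most $s_q$.

Suppose that the current clusters of the algorithm are unions of classes of $P_q$ and form a strict refinement of $P_{q-1}$. Two clusters inside one class of $P_{q-1}$ have the score $s_q$, and such a pair exists. Any other pair has a constant block of smaller value, and hence a smaller score. The algorithm thus passes through $P_n,P_{n-1},\dots,P_0$, and all merges between $P_q$ and $P_{q-1}$ have the score $s_q$.

A fork created between $P_q$ and $P_{q-1}$ has a parent of the same value exactly when its cluster is not yet a whole class of $P_{q-1}$. The leaf sets of the forks of the collapsed output are therefore the non-singleton classes of $P_0,\dots,P_n$.

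In the true tree, ${\downarrow}(v)$ is such a class exactly when the fork $v$ is the root or has a larger value than its parent. These are the forks that survive collapsing. The two collapsed trees thus have the same leaf sets, and these determine a tree up to the numbering of its forks. □

This answers the first question. For the second, suppose that the true tree is binary and that no fork is tied with its parent. Then the collapsed output has $d-1$ forks, so nothing was contracted. The output itself is therefore the true structure, up to the numbering of the forks.

## 6 Conclusion

The theorem of Górecki, Hofert and Holeňa follows from a tangent inequality, a substitution of ones into the copula, and a short induction from the root. Under the s.n.c., the same induction shows that clustering followed by collapsing recovers the collapsed structure of any HAC, including those with ties. All statements concern the exact Kendall correlation matrix; sampling error is not considered.
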